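# Optimal Gaussian seeding matrices in compressed sensing, and a converse for all matrices under approximate sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial coupling lets approximate message passing (AMP) match the Bayes optimal error of a homogeneous Gaussian measurement matrix. We ask what the best matrix can do.

We first solve the design problem for Gaussian seeding matrices. These have independent entries and an arbitrary block variance profile, which is fixed as the size grows and has no power constraint. For every i.i.d. prior of finite variance, the optimal error is the value of an explicit linear program. No estimator does better once the measurements carry any Gaussian noise. AMP approaches this value when the scalar denoiser is Lipschitz.

We then take approximately sparse signals: a fraction $\rho$ of unit Gaussian components over a Gaussian background of variance $\epsilon$. At measurement rate $\rho+\delta$, with $0\le\delta\le(1-\rho)/2$, the optimal error $E$ of seeding matrices satisfies
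$$E\,(\delta+E)^{\zeta}=\epsilon^{1+o(1)}\qquad(\epsilon\to0).$$
The critical exponent $\zeta=\zeta(\rho)>2$ is determined by the zero of a Mellin transform. A homogeneous Gaussian matrix instead has an error of order one unless $\delta\gtrsim1/\log(1/\epsilon)$.

Finally, for these signals we prove that every non-adaptive matrix of any size, with any estimator, satisfies $E(\delta+E)^{\max(\zeta-1,2)}\ge\epsilon^{1+o(1)}$. The optimal exponent over all matrices is thus determined to within one.

**Keywords:** compressed sensing, approximate sparsity, spatial coupling, power allocation, approximate message passing, state evolution, noise sensitivity.

## 1 Introduction

An i.i.d. signal with $N$ components, a fraction $\rho$ of them non-zero, can be recovered from $\alpha N$ noiseless measurements for any $\alpha>\rho$. AMP does this with spatially coupled matrices, also called seeding matrices [3, 4].

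Real signals are only approximately sparse. In the model of Barbier's thesis [1, Ch. 6] and of [2], the small components are Gaussian with variance $\epsilon$. The phase diagram has an "optimal" transition $\alpha_{opt}$, below which reconstruction is called impossible, and seeding matrices are tuned to approach it. For $\rho=0.2$ and $\epsilon=10^{-6}$, the value found there is $\alpha_{opt}\approx0.28$. A background of amplitude $10^{-3}$ therefore costs 40% more measurements.

However, $\alpha_{opt}$ describes a single ensemble, the homogeneous Gaussian one. This leaves two questions open. Which seeding matrix is the best? What is impossible for every matrix?

### 1.1 Related works

Wu and Verdú [5] identified $\rho$ as the threshold for stable reconstruction, and posed the problem of the optimal linear encoder. Donoho, Javanmard and Montanari [4] proved that seeding matrices give stable reconstruction at every $\alpha>\rho$. The Bayes optimal error of homogeneous matrices was established in [6, 7]. The parameters of particular seeding matrices are studied in [3, 8]. These works do not optimize over variance profiles, and they do not determine how the best error deteriorates as $\alpha\downarrow\rho$.

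The closest work on arbitrary matrices is that of Guo and Davies [9]. For the same prior, they observe that leaving part of the signal unmeasured convexifies the error curve. They also give two lower bounds valid for all matrices, one from the entropy and one from revealing the support. Both bounds are $O(\epsilon)$ for $\alpha\ge\rho$, so they do not detect the divergence at the transition.

Several of our tools are borrowed. Unequal column powers are classical in sparse superposition codes [10], and Caire, Müller and Tanaka [11] optimized them by linear programming for uncoupled multiuser decoding. Section 3 uses the summation argument behind threshold saturation [12, 13]. Section 4 combines the row-by-row approach of [7] with adaptive interpolation [14] in its Hamilton–Jacobi form [15].

### 1.2 Main contributions of the present study

- **The optimal design.** We determine the best asymptotic error of Gaussian seeding matrices for any prior of finite variance (Theorem 1). It is approached by the product of a power allocation and a flat band.
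- **The critical exponent.** We compute the exponent $\zeta$ of this optimum for the bi-Gaussian prior (Theorem 2). A power-law scaling of the columns already attains it, and lets AMP succeed far below $\alpha_{opt}$ when $\epsilon$ is small.
- **A converse for all matrices.** For the same prior, no non-adaptive matrix and no estimator can lower the exponent by more than one (Theorem 3). For example, at $\alpha=\rho=0.2$ every matrix has error at least $\epsilon^{1/5}$ for small $\epsilon$.

## 2 Problem setting and results

### 2.1 Seeding matrices and their state evolution

The signal $s\in\mathbb R^N$ has i.i.d. components with a known law of variance $v\in(0,\infty)$. One observes $F$ and
$$y=Fs+\sqrt\Delta\,z,$$
where $z$ is standard Gaussian. Errors are mean square errors per component, and logarithms are natural.

Let $I(\gamma)$ and $m(\gamma)$ be the mutual information and the minimum mean square error of the scalar channel $\sqrt\gamma\,s_1+z_1$. Then $I'=m/2$ [17]. The function $m$ is continuous and decreasing, and $\gamma m(\gamma)\le1$.

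A *design* consists of:

- finitely many column blocks $c$, of relative sizes $n_c>0$ with $\sum_c n_c=1$;
- finitely many row blocks $r$, with $\lfloor\alpha_rN\rfloor$ rows each, where $\alpha_r>0$;
- numbers $J_{rc}\ge0$, with no row of $J$ equal to zero.

Its rate is $\sum_r\alpha_r$. The entries of $F$ are independent, with law $\mathcal N(0,J_{rc}/N)$ in block $(r,c)$. We write $E_{Bayes}$ for the $\liminf$, as $N\to\infty$, of the error of the posterior mean.

The state evolution of a design is
$$E_c^0=v,\qquad E_c^{t+1}=m\Big(\sum_r\frac{\alpha_rJ_{rc}}{\Delta+\sum_{c'}J_{rc'}n_{c'}E^t_{c'}}\Big).\tag{1}$$
It decreases with $t$, and we put $E_{AMP}=\lim_t\sum_cn_cE_c^t$.

We use the following theorem of [16]; see also [4]. If the posterior mean of each scalar channel is Lipschitz, then for every fixed $t$ the squared error of AMP in block $c$ after $t$ iterations converges almost surely to $E_c^t$. The Lipschitz hypothesis holds for bounded priors and for the bi-Gaussian prior below.

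### 2.2 The optimal seeding matrix

Let $\Gamma\ge0$ be a random variable with finitely many values. It represents the final signal-to-noise ratio of a randomly chosen component. Call it *admissible at rate $\alpha$* if
$$\mathbb E\big[I(\Gamma)-I(t\Gamma)\big]\le\frac\alpha2\log\frac1t\qquad\text{for all }0<t<1.\tag{2}$$
Define
$$E_\star(\alpha)=\inf\{\mathbb E\,m(\Gamma):\ \Gamma\text{ admissible at rate }\alpha\}.$$
Both the objective and the constraints are linear in the law of $\Gamma$.

**Theorem 1.** *Let the prior have finite positive variance, and let $\alpha>0$.*

*(a) For every $\Delta>0$, every design of rate at most $\alpha$ has $E_{Bayes}\ge E_\star(\alpha)$.*

*(b) For every $\Delta\ge0$ and $\eta>0$, some design of rate at most $\alpha$ has $E_{AMP}\le E_\star(\alpha)+\eta$.*

The noise in (a) may be arbitrarily small. It cannot be dropped for general priors, since one exact measurement determines a signal with discrete components.

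### 2.3 The bi-Gaussian prior and its critical exponent

In Theorems 2 and 3 the signal is $s=x+\sqrt\epsilon\,g$. Here $g$ is standard Gaussian, and $x_i$ is a standard Gaussian multiplied by a Bernoulli variable $b_i$ of mean $\rho\in(0,1)$. All these variables are independent. The prior is thus
$$\rho\,\mathcal N(0,1+\epsilon)+(1-\rho)\,\mathcal N(0,\epsilon),$$
which is that of [1, 2] up to scaling.

Let $I_0$ and $m_0$ be the scalar quantities of the exactly sparse variable $x_1$. Lemma 5 shows that the equation
$$\int_0^\infty\gamma^{\theta-1}\big(\gamma\,m_0(\gamma)-\rho\big)\,d\gamma=0\tag{3}$$
has a unique solution $\theta\in(0,1/2)$. The critical exponent is
$$\zeta=1/\theta .$$
The same lemma shows that $\zeta>2h_2(\rho)/\rho$, where $h_2$ is the binary entropy. Hence $\zeta>5$ at $\rho=0.2$, and $\zeta\to\infty$ as $\rho\to0$. Also $\zeta\to2$ as $\rho\to1$.

Throughout, $0<\epsilon\le1/3$ and $\ell=\log(1/\epsilon)$. The number $\zeta'\in(2,\zeta)$ is arbitrary. In the results on this prior, the constants $c,C>0$ depend only on $\rho$ and $\zeta'$.

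**Theorem 2.** *(a) Let $\Delta=0$ and $0<\delta\le1$. There is a design of rate $\rho+\delta$, with a single row block and independent of $\epsilon$, such that*
$$E_{AMP}\le2\epsilon\,(4/\delta)^{\zeta}.$$

*(b) For $0\le\delta\le(1-\rho)/2$, the optimal error $E=E_\star(\rho+\delta)$ satisfies*
$$E(\delta+E)^{\zeta}\le C\epsilon,\qquad E(\delta+E)^{\zeta'}\ge c\,\epsilon\,\ell^{-2\zeta}.$$

**Theorem 3.** *Let $0\le\delta\le(1-\rho)/2$. For every $N$ and every real matrix $F$ with $N$ columns and at most $(\rho+\delta)N$ rows, the error $E$ of any estimator of $s$ from $Fs$ satisfies*
$$E(\delta+E)^{\zeta'-1}\ge c\,\epsilon\,\ell^{-2\zeta},\qquad E(\delta+E)^{2}\ge c\,\epsilon\,\ell^{-4}.$$
*The first bound also holds for estimating the exactly sparse $x$ from $Fx+\sqrt\epsilon\,z$, provided $\operatorname{tr}F^\intercal F\le N$.*

Theorem 3 applies to each realization of a random matrix. It therefore covers sparse, Hadamard and Fourier operators as well.

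In Theorems 2(b) and 3 one always has $E\ge c\epsilon$, as the proofs show. Letting $\zeta'\uparrow\zeta$ then gives the forms stated in the abstract. Put $\zeta_-=\max(\zeta-1,2)$. Two special cases are worth recording.

- **At the critical rate $\alpha=\rho$.** The best seeding matrix has error $\epsilon^{1/(\zeta+1)+o(1)}$. Every matrix has error at least $\epsilon^{1/(\zeta_-+1)+o(1)}$.
- **Noise sensitivity.** Let $\xi(\delta)=\sup_\epsilon\inf_FE/\epsilon$, the infimum being over all matrices of rate at most $\rho+\delta$. As $\delta\to0$,
$$\delta^{-\zeta_-+o(1)}\le\xi(\delta)\le2(4/\delta)^\zeta .$$
For the lower bound, take $\epsilon=\delta^{\zeta_-+1-\eta}$ with $\eta>0$ small. Theorem 3 then forces $E\ge\delta$.

## 3 State evolution analysis of the optimal design

We prove Theorem 1(b). Mixing admissible laws shows that $E_\star$ is convex, hence continuous on $(0,\infty)$. Fix $\alpha_0<\alpha_1<\alpha$ and a non-zero $\Gamma$ admissible at rate $\alpha_0$. It suffices to build a design of rate at most $\alpha$ whose error is close to $\mathbb E\,m(\Gamma)$.

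We may assume $\Delta=0$. Indeed, each iterate of (1) is continuous in $\Delta$, and multiplying $J$ by a constant has the same effect as dividing $\Delta$ by it.

### 3.1 The matrix

Let $\Gamma$ take the value $g_j$ with probability $p_j$. The column blocks are pairs $(a,j)$ with $1\le a\le L$, of relative size $p_j/L$. The row blocks are $r=1,\dots,L+w-1$, with $\alpha_r=\alpha_1/L$. The variances are
$$J_{r,(a,j)}=\frac Lw\,g_j\,\mathbf 1\{a\le r<a+w\}.$$
The rate is at most $\alpha$ when $L$ is large compared with $w$.

Put $\bar m(\tau)=\mathbb E[\Gamma m(\tau\Gamma)]$. In (1), block $(a,j)$ has signal-to-noise ratio $\tau_ag_j$. One iteration computes, in this order,
$$B_r=\frac1w\sum_{k=0}^{w-1}A_{r-k},\qquad \omega_r=\frac{\alpha_1}{B_r},\qquad \tau_a=\frac1w\sum_{k=0}^{w-1}\omega_{a+k},\qquad A_a=\bar m(\tau_a).$$
Here $A_a=0$ outside $[1,L]$, and initially $A_a=\bar m(0)$ inside.

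### 3.2 Propagation of the reconstruction wave

Replace $L$ by $\infty$, and replace $\alpha_1/B$ by $f(B)=\min(1,\alpha_1/B)$. By monotonicity, these changes can only decrease $\tau_a$ for $1\le a\le L$.

The modified recursion is defined on $\mathbb Z$, with $A_a=0$ for $a\le0$. It converges monotonically to a fixed point. There $A_a$ increases with $a$ to a limit $A_\infty$, while $\tau_a$ decreases from $1$ to $\tau_\infty=f(A_\infty)>0$ in steps of at most $1/w$.

Suppose $\tau_\infty<1$, so that $\tau_\infty A_\infty=\alpha_1$. Exchanging the order of summation gives
$$\sum_r\omega_r(B_{r+1}-B_r)=\sum_a\tau_a(A_{a+1}-A_a).$$
Since $f$ is non-increasing, the left side is at least
$$\int_0^{A_\infty}f=\alpha_1+\alpha_1\log(1/\tau_\infty).$$
By summation by parts, the right side equals
$$\alpha_1+\sum_aA_{a+1}(\tau_a-\tau_{a+1})\ \le\ \alpha_1+\int_{\tau_\infty}^1\bar m(\tau)\,d\tau+\frac{\bar m(0)}w .$$
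The last integral is $2\,\mathbb E[I(\Gamma)-I(\tau_\infty\Gamma)]$, which by (2) is at most $\alpha_0\log(1/\tau_\infty)$. Therefore
$$\log\frac1{\tau_\infty}\le\frac{\bar m(0)}{w(\alpha_1-\alpha_0)} .$$
So $\tau_\infty\to1$ as $w\to\infty$. Since $E_{AMP}\le\mathbb E\,m(\tau_\infty\Gamma)$, Theorem 1(b) follows. $\square$

## 4 The potential and the optimal reconstruction limit

Fix a design and $\Delta>0$. In this section, constants may depend on both and on the prior.

Add side observations $\sqrt{\lambda_c}\,s_i+z_i'$ for $i$ in block $c$, with $\lambda_c\ge0$. For $\tau\in[0,1]$, keep only the first $\lfloor\tau\alpha_rN\rfloor$ rows of each row block. Let $N\,i_N(\tau,\lambda)$ be the mutual information between $s$ and these data, given $F$.

For a vector $\omega$ with positive entries, define
$$\gamma_c(\omega)=\sum_r\alpha_rJ_{rc}\omega_r,\qquad Q(\omega)=\frac12\sum_r\alpha_r\big(\Delta\omega_r-1-\log(\Delta\omega_r)\big),$$
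and the potential
$$\Phi(\omega,\lambda)=\sum_cn_c\,I\big(\lambda_c+\gamma_c(\omega)\big)+Q(\omega).$$

**Proposition 4.** $\displaystyle\lim_{N\to\infty}i_N(1,\lambda)=\min_\omega\Phi(\omega,\lambda)$.

### 4.1 Proof of Proposition 4

**Reduction to bounded priors.** Let $U,\tilde U$ be square integrable vectors in $\mathbb R^n$, and let $Z$ be an independent standard Gaussian. Their smoothed differential entropies satisfy
$$|h(U+Z)-h(\tilde U+Z)|\le\big(n\,\mathbb E|U-\tilde U|^2\big)^{1/2};$$
compare [19]. Indeed, along the segment $U_t$ from $U$ to $\tilde U$, the derivative of $h(U_t+Z)$ is $\mathbb E[(\tilde U-U)\cdot\mathbb E(Z\mid U_t+Z)]$.

Truncating the prior thus changes $i_N$ by an arbitrarily small amount, uniformly in $N$. The same holds for $\min\Phi$, because the minimum is attained with all $\omega_r\le1/\Delta$. We may therefore assume that the prior is bounded.

**Compactness.** Let $\hat s$ and $K$ be the posterior mean and covariance. A subscript $c$ denotes restriction to block $c$. The standard derivative formulas [17, 18] are
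$$\partial_{\lambda_c}i_N=\frac{\mathbb E|s_c-\hat s_c|^2}{2N},\qquad\partial_{\lambda_c}\partial_{\lambda_{c'}}i_N=-\frac1{2N}\,\mathbb E\sum_{i\in c,\,j\in c'}K_{ij}^2 .\tag{4}$$
By the Schur product theorem, $i_N$ is concave in $\lambda$. Each row contributes a bounded amount of information.

Every subsequence therefore has a further subsequence along which $i_N$ converges locally uniformly. The limit $i$ is Lipschitz, and is concave and non-decreasing in $\lambda$. It satisfies $i(0,\lambda)=\sum_cn_cI(\lambda_c)$. It remains to identify $i(1,\lambda)$. Below, $\nabla$ acts on $\lambda$.

**Concentration of the errors.** Fix $\tau$, and a point $\lambda$ with positive entries at which $i(\tau,\cdot)$ is differentiable. Represent the side observations as $W_c=\lambda_cs_c+\mathcal B_c(\lambda_c)$, with independent Brownian motions $\mathcal B_c$. The partition function is
$$\mathcal Z=\int P(d\sigma)\exp\Big(-\frac{|y-F\sigma|^2}{2\Delta}+\sum_c\big(\sigma_c\cdot W_c-\tfrac12\lambda_c|\sigma_c|^2\big)\Big),$$
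where $P$ is the law of $s$.

We have $|y-F\sigma|\le C(\|F\|\sqrt N+|z|)$. The Gaussian Poincaré inequality then gives $\operatorname{Var}(\log\mathcal Z\mid s)=O(N)$. The same bound shows that $\mathbb E[\log\mathcal Z\mid s]$ is $O(\sqrt N)$-Lipschitz in $s$. This function is invariant under permutations within blocks. After sorting within blocks, two independent copies of $s$ are at mean distance $o(\sqrt N)$. Hence
$$\mathbb E\,|\log\mathcal Z-\mathbb E\log\mathcal Z|=o(N).$$

Now increase $\lambda_c$ alone. Itô's formula gives
$$d\log\mathcal Z=\tfrac12|\hat s_c|^2\,d\lambda_c+\hat s_c\cdot d\tilde{\mathcal B},$$
where $\tilde{\mathcal B}$ is the innovation Brownian motion. The stochastic integral is $O(\sqrt N)$. So the average of $|\hat s_c|^2/N$ over $[\lambda_c,\lambda_c+\eta]$ concentrates in $L^1$, and so does its conditional expectation given the data at $\lambda$.

This conditional expectation is at least $|\hat s_c|^2/N$, because $|\hat s_c|^2$ is a submartingale. By (4), the difference of their means tends to
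$$2\Big(\partial_{\lambda_c}i(\tau,\lambda)-\frac{i(\tau,\lambda+\eta\mathbf e_c)-i(\tau,\lambda)}\eta\Big),$$
which vanishes as $\eta\to0$. Thus $|\hat s_c|^2/N$ concentrates.

By (4), $\mathbb E\|K_c\|_F^2/N^2\to0$ in $L^1_{loc}(d\lambda)$. Passing to a further subsequence, we may assume this convergence at almost every $\lambda$.

Let $e^1,e^2$ be two independent posterior samples, each with $\hat s$ subtracted. We may take $e^1=s-\hat s$. Then
$$\mathbb E(e^1_c\cdot e^2_c)^2=\mathbb E\|K_c\|_F^2,\qquad\mathbb E(e^1_c\cdot\hat s_c)^2\le CN\,\mathbb E\|K_c\|_F .$$
Also $|e^1_c|^2=|s_c|^2-|\hat s_c|^2-2e^1_c\cdot\hat s_c$. So for almost every $\lambda$, in probability,
$$e_c^1\cdot e_c^2/N\to0,\qquad|e^1_c|^2/N\to2\,\partial_{\lambda_c}i .\tag{5}$$

**Information in one more row.** Let $f$ be a new row from block $r$, and let $\varphi_a$ be the density of $\mathcal N(0,a)$. Given the data and $f$, the new measurement minus $f\cdot\hat s$ has density
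$$q(u)=\langle\varphi_\Delta(u-f\cdot e^1)\rangle,$$
where the bracket is the posterior average.Given $e^1,e^2$, the pair $(f\cdot e^1,f\cdot e^2)$ is centered Gaussian. By (5), its covariance tends to $V_r$ times the identity, where $V_r=2(J\nabla i)_r$. Computing the first two moments of $q(u)$ gives $q(u)\to\varphi_{\Delta+V_r}(u)$ in $L^2$.

The mean entropies converge too. Indeed $q$ is bounded, so $|q\log q|\le Cq^{3/4}$, and Hölder's inequality with $\mathbb E\int u^2q\le C$ controls the tails. The information carried by the new row thus tends to $\frac12\log(1+V_r/\Delta)$ in $L^1_{loc}(d\lambda)$, for each $\tau$.

This information is bounded and non-increasing in $\tau$, so its sum over the rows is a Riemann sum. We obtain, for almost every $\lambda$,
$$i(\tau,\lambda)=i(0,\lambda)+\int_0^\tau\Theta(\nabla i(\tau',\lambda))\,d\tau',$$
where
$$\Theta(p)=\frac12\sum_r\alpha_r\log\Big(1+\frac{2(Jp)_r}\Delta\Big)=\min_\omega\big\{\gamma(\omega)\cdot p+Q(\omega)\big\}.$$
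The minimizer is $\omega_r(p)=1/(\Delta+2(Jp)_r)$, and $\nabla\Theta(p)=\gamma(\omega(p))$.

**Solving the equation.** Let $i^\eta(\tau,\lambda)$ be a smooth average of $i(\tau,\lambda+\cdot)$ over shifts with entries in $(0,\eta)$. Then $i^\eta\ge i$, and
$$\partial_\tau i^\eta=\Theta(\nabla i^\eta)-\mathcal E_\eta .$$
Here $\mathcal E_\eta\ge0$ because $\Theta$ is concave, and $\mathcal E_\eta\to0$ in $L^1_{loc}$.

Along any path with $\dot\lambda(t)=\gamma(\omega(t))$,
$$\frac d{dt}\,i^\eta(1-t,\lambda(t))\ge-Q(\omega(t))+\mathcal E_\eta(1-t,\lambda(t)),$$
with equality when $\omega(t)=\omega(\nabla i^\eta)$. Taking $\omega$ constant and letting $\eta\to0$ gives $i(1,\lambda)\le\min\Phi(\cdot,\lambda)$.

For the choice that gives equality, $Q$ is convex and $\gamma(\cdot)$ is linear. Averaging $\omega(t)$ over time therefore yields
$$i^\eta(1,\lambda(0))\ge\min_\omega\Phi(\omega,\lambda(0))-\int_0^1\mathcal E_\eta(1-t,\lambda(t))\,dt .$$
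The velocity field $\nabla\Theta(\nabla i^\eta)$ is bounded and has non-negative entries. Its divergence is the trace of a product of two negative semidefinite matrices, hence non-negative. So the flow does not contract volume, and the last term, integrated over $\lambda(0)$ in any bounded box, tends to zero. By continuity, $i(1,\lambda)\ge\min\Phi(\cdot,\lambda)$ everywhere. $\square$

### 4.2 Proof of Theorem 1(a)

For $a>0$, let $\omega^a$ minimize $\Phi(\cdot,a\mathbf 1)$. By (4), concavity and Proposition 4,
$$E_{Bayes}\ge\frac2a\big[\Phi(\omega^a,a\mathbf 1)-\Phi(\omega^a,0)\big]\ge\sum_cn_c\,m\big(a+\gamma_c(\omega^a)\big).$$
The sublevel sets of $Q$ are compact. So as $a\to0$, the $\omega^a$ have a limit point $\omega$, and it minimizes $\Phi(\cdot,0)$.

Let $\Gamma=\gamma_c(\omega)$ with probability $n_c$. Then $E_{Bayes}\ge\mathbb E\,m(\Gamma)$. For $t<1$, the inequality $\Phi(\omega,0)\le\Phi(t\omega,0)$ reads
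$$\mathbb E[I(\Gamma)-I(t\Gamma)]\le Q(t\omega)-Q(\omega)\le\frac\alpha2\log\frac1t .$$
Thus $\Gamma$ is admissible. $\square$

## 5 The scalar channel and the origin of the exponent

### 5.1 Explicit formulas

Consider the scalar channel $Y=\sqrt\gamma\,x_1+z_1$. Put $d(\gamma)=\gamma m_0(\gamma)\in[0,1]$, and let $\mathsf H(\gamma)=H(b_1\mid Y)$ be the remaining uncertainty about the support. The chain rule gives
$$I_0(\gamma)=h_2(\rho)-\mathsf H(\gamma)+\frac\rho2\log(1+\gamma).\tag{6}$$

Let $q=\mathbb P(b_1=1\mid Y)$. Conditioning on $b_1$ gives
$$m_0=\frac\rho{1+\gamma}+\frac{\gamma}{(1+\gamma)^2}\,\mathbb E[q(1-q)Y^2].$$
Writing out the expectation and using (6), we find
$$m_0(\gamma)=\frac\rho{1+\gamma}+\frac{\gamma\,k(\gamma)}{(1+\gamma)^{5/2}},\qquad\mathsf H'(\gamma)=-\frac{\gamma\,k(\gamma)}{2(1+\gamma)^{5/2}},\tag{7}$$
where
$$k(\gamma)=\frac1{\sqrt{2\pi}}\int u^2\Big[\frac{e^{u^2/(2+2\gamma)}}\rho+\frac{e^{u^2/2}}{(1-\rho)\sqrt{1+\gamma}}\Big]^{-1}du .$$

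The function $k$ is increasing, with $k(0)=\rho(1-\rho)$. The inverse bracket is at most $\min(1,\sqrt{1+\gamma}\,e^{-u^2/2})$, so $k(\gamma)\le C\log^{3/2}(2+\gamma)$. Since $\mathsf H(\infty)=0$, integration gives
$$\frac c{\sqrt{1+\gamma}}\le\mathsf H(\gamma)\le\frac{C\log^2(2+\gamma)}{\sqrt{1+\gamma}} .\tag{8}$$
The upper constant does not depend on $\rho$.

For $0<\kappa<1/2$, define
$$W(\kappa)=\int_0^\infty\gamma^{\kappa-1}(d(\gamma)-\rho)\,d\gamma,\qquad\chi_\kappa(\gamma)=\mathsf H(\gamma)-\frac\rho{2\kappa(1+\gamma)} .$$
By (7), $d-\rho=-2\gamma\mathsf H'-\rho/(1+\gamma)$. An integration by parts gives
$$W(\kappa)=2\kappa\int_0^\infty\gamma^{\kappa-1}\chi_\kappa(\gamma)\,d\gamma .\tag{9}$$

**Lemma 5.**

*(i) The function $d-\rho$ changes sign once, from negative to positive. The derivative $\chi_\kappa'$ changes sign once, from positive to negative.*

*(ii) $W$ has a unique zero $\theta$ in $(0,1/2)$. It is negative below $\theta$ and positive above.*

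*(iii) $\chi_\theta(0)<0$, that is, $\zeta>2h_2(\rho)/\rho$. Moreover $\zeta\to2$ as $\rho\to1$.*

*Proof.* By (7),
$$(1+\gamma)(d-\rho)=\frac{\gamma^2k(\gamma)}{(1+\gamma)^{3/2}}-\rho,\qquad2(1+\gamma)^2\chi_\kappa'=\frac\rho\kappa-\frac{\gamma k(\gamma)}{\sqrt{1+\gamma}} .$$
Both terms containing $k$ increase strictly from $0$ to $\infty$. This proves (i).

Let $\gamma_0$ be the zero of $d-\rho$. The derivative of $\gamma_0^{-\kappa}W(\kappa)$ is
$$\int_0^\infty(\gamma/\gamma_0)^\kappa\log(\gamma/\gamma_0)\,(d-\rho)\,\frac{d\gamma}\gamma>0 .$$
As $\kappa\to0$ we have $W\to-\infty$, because $d(0)=0$. As $\kappa\to1/2$ we have $W\to+\infty$, by (8) and (9). This proves (ii).

The function $\chi_\theta$ increases and then decreases to $0$. If $\chi_\theta(0)\ge0$, it would be positive on $(0,\infty)$, contradicting (9). Finally, fix $\kappa<1/2$ and let $\rho\to1$. Then $\mathsf H\le h_2(\rho)\to0$. By (8) and dominated convergence in (9), $W(\kappa)$ is eventually negative. Hence $\theta\to1/2$. $\square$

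### 5.2 A lemma across scales

Both lower bounds rest on the next lemma. Its hypothesis (10) is a budget. As the noise grows, uncertainty about the support must be paid for, either by spare measurements or by components that have already sunk below the noise. The conclusion is that such components must then exist at every scale, in a proportion governed by $\theta$.

**Lemma 6.** *Let $\kappa>\theta$ be close enough to $\theta$, and let $\delta,H_0\ge0$ and $A\ge1$. Let $\gamma(u)$, $u\ge0$, be a random non-negative function such that:*

- *$\gamma(u)$ is non-increasing and $e^u\gamma(u)$ is non-decreasing;*
- *$\mathbb P(\sup_ue^u\gamma(u)\le A)\ge1/2$.*

*Put $R(u)=\mathbb E[1/(1+\gamma(u))]$, and suppose that*
$$\mathbb E\,\mathsf H(\gamma(u))\le H_0+\frac12\int_0^u\big(\delta+\rho R(u')\big)\,du'\qquad\text{for all }u\ge0.\tag{10}$$
*Then, for $1\le T\le A$,*
$$(T/A)^\kappa\le C_{\rho,\kappa}\big[H_0+\delta(1+\log T)+T\,R(0)\big].\tag{11}$$

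*Proof.* Write $\chi=\chi_\kappa$. Take $\kappa<1/2$ so close to $\theta$ that $\chi(0)<0$. Multiply (10) by $e^{-\kappa u}$ and integrate. By Fubini's theorem,
$$\mathbb E\int_0^\infty e^{-\kappa u}\chi(\gamma(u))\,du\le\frac{H_0}\kappa+\frac\delta{2\kappa^2}.\tag{12}$$

We bound the integral from below along each path. Let
$$V(\gamma)=\gamma^{-\kappa}\int_0^\gamma t^{\kappa-1}\chi(t)\,dt .$$
Then
$$\kappa V+\gamma V'=\chi,\qquad\gamma^{1+\kappa}V'(\gamma)=\int_0^\gamma t^\kappa\chi'(t)\,dt .$$
By Lemma 5(i), $V'$ is first positive and changes sign at most once. We have $V(0)=\chi(0)/\kappa<0$. By (9) and Lemma 5(ii), $V$ tends to $0$ from above at infinity.

So $V$ has a single zero $\gamma_1$, and $V'>0$ on $(0,\gamma_1]$. It follows that $\chi(\gamma_1)>0$, and then that $\chi>0$ on $[\gamma_1,\infty)$.

Let $\hat V=\min(V,0)$, which is bounded and non-decreasing. The hypotheses make each path Lipschitz, with $0\le-\dot\gamma\le\gamma$. Hence, almost everywhere,
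$$-\frac d{du}\big[e^{-\kappa u}\hat V(\gamma(u))\big]\le e^{-\kappa u}\chi(\gamma(u))\,\mathbf 1\{\gamma(u)<\gamma_1\}.$$
Integrating gives
$$\int_0^\infty e^{-\kappa u}\chi(\gamma(u))\,du\ge\hat V(\gamma(0))+\int_0^\infty e^{-\kappa u}\chi(\gamma(u))\,\mathbf 1\{\gamma(u)\ge\gamma_1\}\,du .$$

The last integral is non-negative. Suppose that $\gamma(0)>e\gamma_1$ and $\sup_ue^u\gamma(u)\le A$. The path then spends at least one unit of time in $[\gamma_1,e\gamma_1]$, and at those times $e^{-u}\ge\gamma_1/A$. So the last integral is at least $cA^{-\kappa}$.

The event $\gamma(0)\le e\gamma_1$ has probability at most $CR(0)$, and $\hat V(\gamma(0))$ vanishes outside it. The left side of (12) is therefore at least $cA^{-\kappa}-CR(0)$. This proves (11) for $T=1$.

For general $T$, note that $R(u)\le e^uR(0)$. At $u=\log T$, the right side of (10) is thus at most
$$H_0+\delta\log T+T\,R(0).\tag{13}$$
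Apply the case already proved to $\gamma(\log T+\cdot)$, with $A/T$ in place of $A$ and (13) in place of $H_0$. $\square$

From now on $\kappa=1/\zeta'$. It suffices to treat $\zeta'$ close to $\zeta$. We may assume $E\le\rho+\epsilon$, so $\delta+E$ is bounded, and smaller values of $\zeta'$ follow by changing $c$.

## 6 Critical behavior of seeding matrices

The background simply adds to the noise of the scalar channel. With $G=\gamma/(1+\epsilon\gamma)<1/\epsilon$, we have
$$I(\gamma)=I_0(G)+\tfrac12\log(1+\epsilon\gamma).\tag{14}$$
Differentiating, and using $G/\gamma=1-\epsilon G$, gives
$$m(\gamma)=(1-\epsilon G)^2m_0(G)+\epsilon(1-\epsilon G),\qquad\gamma m(\gamma)=(1-\epsilon G)\,d(G)+\epsilon G .\tag{15}$$
By (7), $\gamma^2m_0(\gamma)$ is increasing. Hence $m(\gamma)\le m_0(\gamma)+\epsilon$.

### 6.1 Reconstruction with a power-law allocation

Let $U$ be uniform on $(0,1)$. For every $\tau>0$,
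$$\mathbb E\,d(\tau U^\zeta)-\rho=\theta\tau^{-\theta}\int_0^\tau\gamma^{\theta-1}(d(\gamma)-\rho)\,d\gamma\le0 .$$
The inequality holds because the integrand is negative and then positive, and its total integral vanishes by (3).

Replacing $U^\zeta$ by $\max(U,\delta/4)^\zeta$ increases the expectation by at most $\delta/4$. Now round this variable upward to a variable $P\le1$ with finitely many values. The function $d$ is uniformly continuous in $\log\gamma$. A fine enough rounding therefore costs at most another $\delta/4$, uniformly in $\tau$.

With $\tau_0=\delta/(4\epsilon)$, we obtain
$$\mathbb E[\tau P\,m(\tau P)]\le\rho+\delta/2+\epsilon\tau<\rho+\delta\qquad\text{for }0<\tau\le\tau_0.\tag{16}$$

Take a single row block of rate $\alpha=\rho+\delta$, with column variances distributed as $P$. In (1), a column of variance $P$ has signal-to-noise ratio $\tau^tP$, where
$$\tau^0=0,\qquad\tau^{t+1}=\frac\alpha{\mathbb E[P\,m(\tau^tP)]}.$$
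This sequence increases, and by (16) it has no fixed point in $(0,\tau_0]$. Since $m(\gamma)\le1/\gamma$,
$$E_{AMP}\le\mathbb E\,m(\tau_0P)\le\frac{\mathbb E[1/P]}{\tau_0}\le\frac{4\epsilon}\delta\cdot\frac\zeta{\zeta-1}\Big(\frac\delta4\Big)^{1-\zeta}\le2\epsilon\Big(\frac4\delta\Big)^\zeta .$$
This proves Theorem 2(a).

Integrating (16) against $d\tau/\tau$ shows that $\tau_0P$ is admissible. So $E_\star(\rho+\delta)\le C\epsilon\delta^{-\zeta}$.

Apply this with $\delta_0=\epsilon^{1/(\zeta+1)}$, and mix the resulting law with $\Gamma=0$, giving the latter the weight $\delta_0/(\rho+\delta_0)$. This yields $E_\star(\rho)\le C\epsilon^{1/(\zeta+1)}$. The two bounds together give the upper bound in Theorem 2(b).

### 6.2 The matching lower bound

Let $\Gamma$ be admissible at rate $\alpha=\rho+\delta$. Put
$$E=\mathbb E\,m(\Gamma),\qquad G=\frac\Gamma{1+\epsilon\Gamma},\qquad R=\mathbb E\frac1{1+G} .$$

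**Consequences of (2) near $t=1$.** Letting $t\uparrow1$ gives $\mathbb E[\Gamma m(\Gamma)]\le\alpha$. By (15), $\epsilon\,\mathbb EG\le\alpha$, and so $E\ge(1-\alpha)\epsilon$.

If $\epsilon G\le1/2$, then $m(\Gamma)\ge\rho/(4+4G)$. Otherwise $1/(1+G)\le2\epsilon$. Hence
$$R+\epsilon\le CE .$$

By (7) and (15), the inequality $\mathbb E[\Gamma m(\Gamma)]\le\alpha$ also gives
$$\mathbb E\Big[(1-\epsilon G)\frac{G^2k(G)}{(1+G)^{5/2}}+(1-\rho)\epsilon G\Big]\le\delta+\rho R .$$
For $G\ge1$, the bracket is at least $c(1+G)^{-1/2}$; to see this, consider $\epsilon G\le1/2$ and $\epsilon G>1/2$ separately. Also $\mathbb P(G<1)\le2R$. Using (8) and $G<1/\epsilon$, we conclude that
$$\mathbb E\,\mathsf H(G)\le C\ell^2(\delta+E),\qquad\mathbb EG\le C(\delta+E)/\epsilon .\tag{17}$$

**The remaining constraints.** Since $d\le1$, we have $I_0(a')-I_0(a)\le\frac12\log(a'/a)$ for $a'\ge a>0$. Use this with $a=tG$ and $a'=t\Gamma/(1+\epsilon t\Gamma)$. By (14),
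$$I_0(G)-I_0(tG)\le I(\Gamma)-I(t\Gamma).$$
Put $t=e^{-u}$, take expectations, and use (2) and (6). This gives
$$\mathbb E\,\mathsf H(Ge^{-u})\le\mathbb E\,\mathsf H(G)+\frac12\int_0^u\Big(\delta+\rho\,\mathbb E\frac1{1+Ge^{-u'}}\Big)du' .\tag{18}$$

This is (10) for $\gamma(u)=Ge^{-u}$, with $H_0=\mathbb E\,\mathsf H(G)$. By (17) and Markov's inequality, we may take $A=C(\delta+E)/\epsilon$.

Choose $T=1+\delta/E$. Since $E\ge c\epsilon$, we have $\log T\le C\ell$, and $T\le A$ if the constant in $A$ is large. Lemma 6 gives
$$(\epsilon/E)^\kappa\le C\ell^2(\delta+E).$$
Raising to the power $\zeta'$ and taking the infimum over $\Gamma$ completes the proof of Theorem 2. $\square$

### 6.3 Comparison with homogeneous matrices

For a homogeneous matrix and any $\Delta>0$, the variable $\Gamma$ of Section 4.2 is a constant. By (8), we can fix $\gamma_*\ge1$ with $\mathsf H(\gamma_*)\ge\rho/\gamma_*$. If $G>\gamma_*$, then (18) at $u=\log(G/\gamma_*)$ gives
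$$\mathsf H(G)+\delta\ell/2\ge\rho/(2\gamma_*).$$
When $\delta\le c/\ell$, this bounds $G$ by a constant, so $E_{Bayes}\ge c'>0$.

At the rate $\rho+c/\ell$, every estimator thus fails with a homogeneous matrix. After the columns are rescaled as in Section 6.1, AMP has error $O(\epsilon\ell^\zeta)$ at the same rate.

## 7 Arbitrary measurement matrices

We prove Theorem 3. Let $F$ have columns $f_i$ and $M\le(\rho+\delta)N$ rows. For $\nu\ge\epsilon$, put
$$y_\nu=Fx+\sqrt\nu\,z .$$
Let $E_x$ be the minimum error in estimating $x$ from $y=y_\epsilon$. We may assume that $E$ is the error of the posterior mean. We first check that, in both models of the theorem,
$$\operatorname{tr}F^\intercal F\le N\qquad\text{and}\qquad E_x+\epsilon\le CE .\tag{19}$$

For approximate sparsity, only the row space of $F$ matters, so we take its rows orthonormal. Then $Fs=y$ with $z=Fg$. The component of $g$ in $\ker F$ is unobserved, so $E\ge(1-\rho-\delta)\epsilon$. Also $\sqrt{E_x}\le\sqrt E+\sqrt\epsilon$.

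For the noisy model, $E=E_x$. Revealing $b$ and all the other components of $x$ gives
$$E_x\ge\frac\rho N\sum_i\frac1{1+|f_i|^2/\epsilon}\ge\frac{\rho\epsilon}{1+\epsilon} .$$

### 7.1 Near the critical rate, a small error determines the support

A small square error allows mistakes on the many non-zero components that happen to be small. The next lemma shows that such mistakes must also be paid for by spare measurements.

**Lemma 7.** *For every matrix $F$ with at most $(\rho+\delta)N$ rows,*
$$\frac1NH(b\mid y)\le C\ell^2(\delta+E_x+\epsilon).$$

*Proof.* The density $p$ of $y$ is a finite mixture of non-degenerate Gaussians, which justifies the integrations by parts below. Let $\psi=-\nabla\log p$. Then $\mathbb E[y\cdot\psi(y)]=M$. Since $\mathbb E[z\mid y]=\sqrt\epsilon\,\psi(y)$, we have $\mathbb E[z\cdot\psi(y)]\ge0$. Consequently
$$\sum_i\mathbb E[x_i\,f_i\cdot\psi(y)]\le M .\tag{20}$$

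Fix $i$. Put $q_i=\mathbb P(b_i=1\mid y)$ and $L_i=\log(1/q_i)$. Let $\mathbb E_1$, $p_1$ and $\psi_1$ refer to the law conditioned on $b_i=1$. Under this law $x_i$ is a standard Gaussian, independent of the other variables. From $p=\rho p_1/q_i$ we get $\psi=\psi_1-\nabla L_i$.

Gaussian integration by parts in $x_i$ gives
$$f_i\cdot\psi_1(y)=\mathbb E_1[x_i\mid y],\qquad\mathbb E_1[x_i\,f_i\cdot\nabla L_i]=\mathbb E_1[(x_i^2-1)L_i].$$
Therefore
$$\mathbb E[x_i\,f_i\cdot\psi(y)]=\rho-\mathbb E\operatorname{Var}(x_i\mid y,b_i)+\mathbb E[q_iL_i]-\mathbb E[x_i^2L_i].$$
Substituting in (20),
$$\sum_i\mathbb E[q_iL_i]\le N(\delta+E_x)+\sum_i\mathbb E[x_i^2L_i].\tag{21}$$

We bound the last sum. By the Cauchy–Schwarz inequality, $\operatorname{Var}(x_i\mid y)\ge(1-q_i)\,\mathbb E[x_i^2\mid y]$. Also $L\le(1+L)(1-e^{-L})$ for $L\ge0$. Hence
$$\mathbb E[x_i^2L_i;\,L_i\le2\ell]\le(1+2\ell)\,\mathbb E\operatorname{Var}(x_i\mid y).$$
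On the complementary event, $q_iL_i^2\le4\ell^2\epsilon^2$. So
$$\mathbb E[x_i^2L_i;\,L_i>2\ell]\le\big(\mathbb Ex_i^4\big)^{1/2}\,\mathbb E[q_iL_i^2;\,L_i>2\ell]^{1/2}\le4\ell\epsilon .$$
Thus (21) gives
$$\frac1N\sum_i\mathbb E[q_iL_i]\le C\ell(\delta+E_x+\epsilon).$$

Finally, $h_2(q)\le C\ell\,q\log(1/q)+\epsilon$ on $[0,1]$. For $q\le1/2$, this follows from $-(1-q)\log(1-q)\le q$. For $t=1-q<1/2$, it follows from $t\log(1/t)\le t\ell+\epsilon$ and $t\le2q\log(1/q)$. We conclude with $H(b\mid y)\le\sum_i\mathbb E\,h_2(q_i)$. $\square$

### 7.2 The budget inequality for every matrix

Given $b$, the vector $y_\nu$ is Gaussian with covariance
$$\Sigma_\nu=\nu\,\mathrm{Id}+\sum_jb_jf_jf_j^\intercal .$$
Define the cavity signal-to-noise ratio
$$\gamma_i(\nu)=f_i^\intercal\Big(\nu\,\mathrm{Id}+\sum_{j\ne i}b_jf_jf_j^\intercal\Big)^{-1}f_i .$$
It is independent of $b_i$ and non-increasing in $\nu$. The product $\nu\gamma_i(\nu)$ is non-decreasing and at most $|f_i|^2$.

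Let $\gamma(u)=\gamma_i(\epsilon e^u)$, with $i$ chosen uniformly at random. By (19) and Markov's inequality, this function satisfies the two listed hypotheses of Lemma 6 for any $A\ge2/\epsilon$. We now verify (10), writing $\nu=\epsilon e^u$.

Given $(b_j)_{j\ne i}$, the observation $y_\nu$ is equivalent, for $x_i$, to a scalar Gaussian channel with ratio $\gamma_i(\nu)$. Since conditioning reduces entropy and error,
$$\frac1NH(b\mid y_\nu)\ge\mathbb E\,\mathsf H(\gamma(u)),\qquad\rho R(0)\le E_x .\tag{22}$$

Take the trace of $\Sigma_\nu^{-1}\Sigma_\nu$ and use the Sherman–Morrison formula. This gives
$$M=\nu\operatorname{tr}\Sigma_\nu^{-1}+\sum_i\frac{b_i\gamma_i(\nu)}{1+\gamma_i(\nu)} .$$
Since $b_i$ and $\gamma_i$ are independent,
$$\frac\nu N\,\mathbb E\operatorname{tr}\Sigma_\nu^{-1}\le\delta+\rho R(u).\tag{23}$$

Now write
$$H(b\mid y_\nu)=H(b)+h(y_\nu\mid b)-h(y_\nu).$$
The entropy $h(y_\nu)$ is non-decreasing in $\nu$, because adding independent noise cannot reduce it. Also
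$$\frac{d}{du}h(y_\nu\mid b)=\frac\nu2\,\mathbb E\operatorname{tr}\Sigma_\nu^{-1}.$$
Integrating (23) and using (22) gives (10), with $H_0=H(b\mid y)/N$.

### 7.3 Conclusion of the proof

By Lemma 7, (19) and (22),
$$H_0\le C\ell^2(\delta+E),\qquad R(0)\le CE .$$
Take $T=1+\delta/E$ and $A=C/\epsilon$, with $C\ge2$ large enough that $T\le A$. Lemma 6 yields
$$\Big(\frac{\epsilon(\delta+E)}E\Big)^\kappa\le C\ell^2(\delta+E).$$
Raising to the power $\zeta'$ gives the first bound of Theorem 3, in both models.

For the second bound, the rows are orthonormal. Hence
$$\sum_i(1-b_i)\gamma_i(\nu)\le\operatorname{tr}(F^\intercal\Sigma_\nu^{-1}F)=\operatorname{tr}\Sigma_\nu^{-1}.$$
At $u=\log T$, inequality (23) then gives
$$(1-\rho)\,\mathbb E\gamma(u)\le\frac{\delta+\rho TR(0)}{T\epsilon}\le\frac{CE}\epsilon .$$
By (8) and Jensen's inequality, $\mathbb E\,\mathsf H(\gamma(u))\ge c\sqrt{\epsilon/E}$. By (10) and (13), the same quantity is at most $C\ell^2(\delta+E)$. Squaring gives the second bound. $\square$

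## 8 Concluding remarks and open questions

The transition $\alpha_{opt}$ corresponds to solving (2) with a constant $\Gamma$, so that all components are reconstructed equally well. Allowing $\Gamma$ to spread reduces the cost of approximate sparsity, in measurement rate, from order $1/\log(1/\epsilon)$ to a power of $\epsilon$. In the optimal design the two ingredients have separate roles. The power allocation selects the law of $\Gamma$, and spatial coupling makes every admissible law reachable by message passing.

We have not determined the exact exponent over all matrices. It lies between $\max(\zeta-1,2)$ and $\zeta$, and the ratio of these bounds tends to one both as $\rho\to0$ and as $\rho\to1$. The gap comes from the value of $A$ in Lemma 6. For seeding matrices it is of order $(\delta+E)/\epsilon$, while for a general matrix we only know that order $1/\epsilon$ suffices. Whether a sparse or algebraic matrix can exploit this difference is open.

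The achievability results take $N\to\infty$ with the design fixed. The best design at a given finite size, a question raised in [1], also remains open.
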